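\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ea}{\mathbb{E}_{\boldsymbol a}}
\newcommand{\Ih}{\widehat{I(g)}}
\DeclareMathOperator{\Dir}{Dir}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Bias}{Bias}
\DeclareMathOperator{\MSE}{MSE}

\title{\bf A scaling proof of the exact bias, variance, and MSE of inequality index estimators under Gamma mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the formulas of Vila and Quintino for the bias, variance, and mean squared error of the $U$-statistic estimator of a normalized scale-invariant inequality index under a finite Gamma mixture. The original derivation uses the Gamma--Dirichlet decomposition, the aggregation property of the Dirichlet law, and Beta moments. We obtain the same formulas, under the same hypotheses, without these tools. One dilation in a Gamma integral shows that a normalized ratio moment does not depend on how many observations are summed in its denominator. In degree one this gives the expectation, and in degree two it gives the variance. As by-products, we show that the bias is $O(1/n)$ and that the formulas extend to components with unequal rates.
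\end{abstract}

\noindent\textbf{Keywords.} Gamma mixtures, inequality indices, homogeneous functions, ratio estimators, exact moments.

\section{Introduction}

Many measures of inequality are obtained by averaging a homogeneous function of several observations and dividing by the population mean. The coefficient of \citet{Gini1912} is the standard example. \citet{VSQa} call such measures normalized scale-invariant indices (NSIIs) and show that they include higher-order Gini indices, order-statistic indices, and entropy-type indices. The sample version of an NSII is a $U$-statistic divided by the sample mean, and the random denominator is the obstacle to computing its moments.

Two methods have been used to handle this denominator. The first writes it as a Laplace integral, $1/s=\int_0^\infty e^{-zs}\,dz$. In this way \citet{Baydil} proved that the sample Gini coefficient is unbiased for Gamma populations, and \citet{Zou} obtained a general integral formula for moments of self-normalized statistics. For Gamma mixtures, the method gave the bias of the Gini estimator \citep{VS} and of the $m$th Gini estimator \citep{VSQb}.

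The second method rests on the independence of a Gamma sum and the corresponding proportions \citep{Pitman,Lukacs}. \citet{Shih} used it to shorten the proof of \citet{Baydil}, and \citet{VSQa} used it to prove unbiasedness for every NSII under a single Gamma law. \citet{VQ} then found the exact expectation and variance for every NSII under a finite Gamma mixture with a common rate (their Theorems 2.3 and 3.3), and hence the bias and mean squared error (MSE). They condition on the component labels and pass to an $n$-dimensional Dirichlet vector. To reduce its dimension, they use three further facts: a partial sum of its coordinates is Beta, the renormalized subvector is again Dirichlet, and these two are independent. Beta moments complete the calculation.

Our aim is to prove these theorems without that distribution theory. Let $S_p$ be the sum of the first $p$ of a sequence of independent unit-rate Gamma variables, and let $A_p$ be the sum of their shapes. If $h$ is homogeneous of degree $k$ in the first $d$ variables, then
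\[
A_p(A_p+1)\cdots(A_p+k-1)\,\E\bigl[h/S_p^k\bigr]=\E[h]
\qquad\text{for every }p\geqslant d.
\]
The right side does not involve $p$. At $p=n$ the left side contains the ratio moment we want, and at $p=d$ it contains the Dirichlet expectation in the answer. Equating the two replaces the whole dimension reduction. The identity itself takes one dilation and a comparison of two power series, so we need neither the independence theorem nor a Laplace integral for the denominator.

The ingredients are classical. The identity is also a consequence of Pitman's independence theorem, and the dilation is the usual first step in proving that theorem by transforms; see \citet{Laha}. A similar rescaling occurs in the Laplace method. The case $k=1$, $p=n$ with equal shapes is the main step in Theorem 3.1 of \citet{VSQa}, where it is deduced from independence. Our contribution is the observation that this identity, proved directly and read at two values of $p$, yields all the exact formulas for mixtures.

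Section~\ref{sec:bias} proves the identity and treats the expectation and bias. Section~\ref{sec:var} treats the variance and MSE. Section~\ref{sec:rates} removes the assumption of a common rate, and Section~\ref{sec:end} closes the paper.

\section{Expectation and bias under Gamma mixture models}\label{sec:bias}

\subsection{Model, indices, and a scaling identity}

Let $X_1,\ldots,X_n$ be independent and identically distributed (iid) with density
\begin{equation}\label{eq:model}
f(x)=\sum_{r=1}^{\ell}\pi_r\,\frac{\lambda^{\alpha_r}}{\Gamma(\alpha_r)}\,x^{\alpha_r-1}e^{-\lambda x},\qquad x>0,
\end{equation}
where all parameters are positive and $\sum_r\pi_r=1$. Fix $2\leqslant m\leqslant n$. Throughout, $g:(0,\infty)^m\to[0,\infty)$ is measurable and symmetric, and
\begin{enumerate}
\item[(A1)] $g(c\boldsymbol x)=c\,g(\boldsymbol x)$ for all $c>0$;
\item[(A2)] $C_g=\sup_{\boldsymbol x}g(\boldsymbol x)/(x_1+\cdots+x_m)$ is positive and finite.
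\end{enumerate}
Put $S_p=X_1+\cdots+X_p$. The NSII and its estimator are
\begin{equation}\label{eq:def}
I(g)=\frac{\E[g(X_1,\ldots,X_m)]}{mC_g\,\E[X_1]},
\qquad
\Ih=\frac{n}{mC_g\binom nm}\sum_{|B|=m}\frac{g(X_B)}{S_n},
\end{equation}
where $B\subset\{1,\ldots,n\}$ and $X_B=(X_i)_{i\in B}$. By (A1), neither changes when every $X_i$ is multiplied by $\lambda$. We therefore take $\lambda=1$.

Generate the sample in two stages. First draw iid shapes $a_i=\alpha_{Y_i}$, where $\mathbb P(Y_i=r)=\pi_r$. Then, given $\boldsymbol a=(a_1,\ldots,a_n)$, draw $X_i\sim\operatorname{Gamma}(a_i,1)$ independently. We write $\Ea$ for conditional expectation given $\boldsymbol a$, and set
\[
A_p=a_1+\cdots+a_p,\qquad \mu_\alpha=\E[a_1]=\E[X_1],\qquad (s)_k=s(s+1)\cdots(s+k-1),
\]
with $(s)_0=1$. Expectations over the shapes abbreviate the multiple sums of \citet{VQ}:
\begin{equation}\label{eq:sum}
\E[F(\boldsymbol a)]=\sum_{j_1,\ldots,j_n=1}^{\ell}\Bigl(\prod_{i=1}^n\pi_{j_i}\Bigr)F(\alpha_{j_1},\ldots,\alpha_{j_n}).
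\end{equation}

By definition \citep{Ferguson}, $\Dir(a_1,\ldots,a_d)$ is the law of $(X_1,\ldots,X_d)/S_d$ given $\boldsymbol a$; Remark~\ref{rem:density} checks this against the usual density. For a function $h$ of $d$ variables, we abbreviate $h(X_1,\ldots,X_d)$ to $h$. If $h$ is homogeneous of degree $k$, its Dirichlet expectation is thus
\begin{equation}\label{eq:D}
D(h):=\E_{\Dir(a_1,\ldots,a_d)}[h(V_1,\ldots,V_d)]=\Ea\bigl[h/S_d^k\bigr].
\end{equation}
This is a function of $a_1,\ldots,a_d$.

\begin{lemma}[Scaling identity]\label{lem:scale}
Let $1\leqslant d\leqslant n$ and $k\geqslant1$ be integers. Let $h:(0,\infty)^d\to[0,\infty)$ be measurable and homogeneous of degree $k$, with $h(\boldsymbol x)/(x_1+\cdots+x_d)^k$ bounded. Then
\begin{equation}\label{eq:key}
(A_n)_k\,\Ea\bigl[h/S_n^k\bigr]=\Ea[h]=(A_d)_k\,D(h).
\end{equation}
\end{lemma}

\begin{proof}
Let $d\leqslant p\leqslant n$. The function $\varphi(\boldsymbol x)=h(x_1,\ldots,x_d)/(x_1+\cdots+x_p)^k$ is bounded and invariant under dilations. For $0\leqslant t<1$, the substitution $\boldsymbol y=(1-t)\boldsymbol x$ gives
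\[
\Ea\bigl[\varphi\,e^{tS_p}\bigr]
=\int_{(0,\infty)^p}\varphi(\boldsymbol x)\prod_{i=1}^p\frac{x_i^{a_i-1}e^{-(1-t)x_i}}{\Gamma(a_i)}\,d\boldsymbol x
=(1-t)^{-A_p}\,\Ea[\varphi]<\infty.
\]
Expand the left side in powers of $t$ by monotone convergence, and the right side by the binomial series. The coefficients of $t^k/k!$ give $\Ea[\varphi S_p^k]=(A_p)_k\,\Ea[\varphi]$, that is,
\[
\Ea[h]=(A_p)_k\,\Ea\bigl[h/S_p^k\bigr].
\]
Now take $p=n$ and $p=d$.
\end{proof}

\subsection{The population index}

By (A1)--(A2), the lemma applies to $h=g$ with $d=m$ and $k=1$:
\begin{equation}\label{eq:one}
A_n\,\Ea[g/S_n]=\Ea[g]=A_m\,D(g).
\end{equation}
The next three statements carry the same numbers in \citet{VQ}.

\begin{proposition}\label{prop:index}
The population index is
\begin{equation}\label{eq:index}
I(g)=\frac{\E[A_m\,D(g)]}{mC_g\,\mu_\alpha}.
\end{equation}
\end{proposition}

\begin{proof}
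Average the second equality of \eqref{eq:one} over $\boldsymbol a$ and substitute in \eqref{eq:def}.
\end{proof}

\subsection{Exact expectation and bias}

\begin{theorem}\label{thm:mean}
Under \eqref{eq:model} and (A1)--(A2), for every $n\geqslant m$,
\begin{equation}\label{eq:mean}
\E[\Ih]=\frac{n}{mC_g}\,\E\Bigl[\frac{A_m}{A_n}\,D(g)\Bigr].
\end{equation}
Written out by \eqref{eq:sum}, this is
\[
\E[\Ih]=\frac{n}{mC_g}\sum_{j_1,\ldots,j_n=1}^{\ell}\Bigl(\prod_{i=1}^n\pi_{j_i}\Bigr)
\frac{\sum_{i=1}^m\alpha_{j_i}}{\sum_{i=1}^n\alpha_{j_i}}\;
\E_{\Dir(\alpha_{j_1},\ldots,\alpha_{j_m})}[g(V_1,\ldots,V_m)].
\]
\end{theorem}

\begin{proof}
Since the sample is iid, the $\binom nm$ terms in \eqref{eq:def} all have mean $\E[g/S_n]$. By \eqref{eq:one}, this mean equals $\E[A_mD(g)/A_n]$.
\end{proof}

\begin{corollary}\label{cor:bias}
The bias is
\begin{equation}\label{eq:bias}
\Bias(\Ih,I(g))=\frac1{mC_g}\,\E\Bigl[A_m\,D(g)\Bigl(\frac n{A_n}-\frac1{\mu_\alpha}\Bigr)\Bigr].
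\end{equation}
In particular, it is zero for a single Gamma population.
\end{corollary}

\begin{proof}
Subtract \eqref{eq:index} from \eqref{eq:mean}. If $\ell=1$, then $A_n=n\mu_\alpha$.
\end{proof}

\begin{remark}\label{rem:density}
\citet{VQ} tabulate $D(g)$ by means of integrals over the simplex $\Delta_{m-1}$. The following standard computation, which our proofs do not use, shows that the two notations agree. Let $w(\boldsymbol x)=\prod_{i=1}^d x_i^{a_i-1}/\Gamma(a_i)$. In the integral for $\Ea[h/S_d^k]$, replace $x_d$ by the variable $s=x_1+\cdots+x_d$, and then put $x_i=sv_i$ for $i<d$. With $v_d=1-\sum_{i<d}v_i$ and $d\boldsymbol v=dv_1\cdots dv_{d-1}$, we get
\[
D(h)=\int_0^\infty s^{A_d-1}e^{-s}\,ds\int_{\Delta_{d-1}}h\,w\,d\boldsymbol v
=\Gamma(A_d)\int_{\Delta_{d-1}}h\,w\,d\boldsymbol v.
\]
\end{remark}

\subsection{Rate of decay of the bias}

\citet[Corollary 2.9]{VQ} prove that the bias tends to zero, and they observe the order $1/n$ in simulations. This order follows from \eqref{eq:bias} by the familiar second-order expansion for ratio estimators.

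\begin{corollary}\label{cor:rate}
Let $G=A_mD(g)/(mC_g)$ and $\kappa=\Cov(G,A_m)$. For every $n\geqslant m$,
\begin{equation}\label{eq:rate}
-\frac{\kappa}{n\mu_\alpha^2}\leqslant\Bias(\Ih,I(g))\leqslant\frac{\Var(a_1)-\kappa}{n\mu_\alpha^2}.
\end{equation}
Since $\kappa$ does not depend on $n$, the bias is $O(1/n)$.
\end{corollary}

\begin{proof}
Put $\bar a=A_n/n$ and $\delta=\bar a-\mu_\alpha$. Then $\mu_\alpha^2(1/\bar a-1/\mu_\alpha)=-\delta+\delta^2/\bar a$, so \eqref{eq:bias} reads
\[
\mu_\alpha^2\Bias(\Ih,I(g))=-\E[G\delta]+\E[G\delta^2/\bar a].
\]
As $G$ depends only on $a_1,\ldots,a_m$, we have $\E[G\delta]=\kappa/n$. By symmetry, $\E[a_i\delta^2/\bar a]$ is the same for every $i$, and averaging over $i$ shows that it equals $\E[\delta^2]=\Var(a_1)/n$. By (A2), $0\leqslant G\leqslant A_m/m$, and hence $0\leqslant\E[G\delta^2/\bar a]\leqslant\Var(a_1)/n$.
\end{proof}

\section{Variance and MSE under Gamma mixture models}\label{sec:var}

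The variance comes from the case $k=2$ of Lemma~\ref{lem:scale}. As in \citet{Hoeffding} and \citet{VQ}, we group pairs of subsets by their overlap. Let $q_0=\max\{0,2m-n\}$. For $q_0\leqslant q\leqslant m$, put $d_q=2m-q\leqslant n$ and
\begin{align*}
h_q(x_1,\ldots,x_{d_q})&=g(x_1,\ldots,x_m)\,g(x_1,\ldots,x_q,x_{m+1},\ldots,x_{d_q}),\\[2pt]
H_q&=\E\Bigl[\frac{A_{d_q}(A_{d_q}+1)}{A_n(A_n+1)}\,D(h_q)\Bigr].
\end{align*}
By \eqref{eq:sum}, $H_q$ is the multiple sum of the same name in \citet{VQ}. The next two statements are their Theorem 3.3 and Corollary 3.4.

\begin{theorem}\label{thm:var}
Under \eqref{eq:model} and (A1)--(A2), for every $n\geqslant m$,
\begin{equation}\label{eq:var}
\Var[\Ih]=\frac{n^2}{m^2C_g^2}\Biggl\{\frac1{\binom nm}\sum_{q=q_0}^m\binom mq\binom{n-m}{m-q}H_q
-\Bigl(\E\Bigl[\frac{A_m}{A_n}\,D(g)\Bigr]\Bigr)^2\Biggr\}.
\end{equation}
\end{theorem}

\begin{proof}
Square the sum in \eqref{eq:def}. There are $\binom nm\binom mq\binom{n-m}{m-q}$ ordered pairs $(B,B')$ with $|B\cap B'|=q$. For each of them, the symmetry of $g$ and a relabeling of the sample give
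\[
\E\bigl[g(X_B)g(X_{B'})/S_n^2\bigr]=\E\bigl[h_q/S_n^2\bigr].
\]
The function $h_q$ is homogeneous of degree two and at most $C_g^2(x_1+\cdots+x_{d_q})^2$. Hence \eqref{eq:key} gives $\E[h_q/S_n^2]=H_q$. Sum over the pairs and subtract the square of \eqref{eq:mean}.
\end{proof}

\begin{corollary}\label{cor:mse}
The mean squared error is
\begin{multline}\label{eq:mse}
\MSE[\Ih]=\frac1{m^2C_g^2}\Biggl\{\frac{n^2}{\binom nm}\sum_{q=q_0}^m\binom mq\binom{n-m}{m-q}H_q
-\Bigl(n\,\E\Bigl[\frac{A_m}{A_n}\,D(g)\Bigr]\Bigr)^2\\
+\Bigl(\E\Bigl[A_m\,D(g)\Bigl(\frac n{A_n}-\frac1{\mu_\alpha}\Bigr)\Bigr]\Bigr)^2\Biggr\}.
\end{multline}
\end{corollary}

\begin{proof}
Add the square of \eqref{eq:bias} to \eqref{eq:var}.
\end{proof}

\begin{remark}
For a single Gamma population with shape $\alpha$, we have $A_p=p\alpha$. Thus
\[
\MSE[\Ih]=\Var[\Ih]
=\frac{n}{m^2C_g^2\binom nm}\sum_{q=q_0}^m\binom mq\binom{n-m}{m-q}\frac{d_q(d_q\alpha+1)}{n\alpha+1}\,D(h_q)-\frac{D(g)^2}{C_g^2},
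\]
which is Corollary 3.5 of \citet{VQ}.
\end{remark}

\section{Gamma mixtures with unequal rates}\label{sec:rates}

\citet{VQ} examine component-specific rates by simulation and leave the exact theory for future work. Apart from the explicit sums \eqref{eq:sum}, nothing above requires the shapes to take finitely many values. It is enough that they are iid and positive with finite variance. Unequal rates can therefore be absorbed into the shapes, by the negative binomial expansion of \citet{RP} and \citet{Moschopoulos}.

\begin{corollary}
Let the $r$th component of \eqref{eq:model} have its own rate $\lambda_r>0$, and put $\lambda=\max_r\lambda_r$ and $\rho_r=\lambda_r/\lambda$. Then formulas \eqref{eq:index}--\eqref{eq:mse} hold when $a_1,\ldots,a_n$ are iid copies of $\alpha_Y+N$, where
\[
\mathbb P(Y=r,\,N=j)=\pi_r\,\frac{(\alpha_r)_j}{j!}\,\rho_r^{\alpha_r}(1-\rho_r)^j,
\qquad 1\leqslant r\leqslant\ell,\quad j\geqslant0,
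\]
with $0^0=1$ and $\mu_\alpha=\E[a_1]$.
\end{corollary}

\begin{proof}
Expanding $e^{(1-\rho_r)x}$ in its power series, we find that $\lambda X_1$ has density
\[
\sum_{r=1}^{\ell}\pi_r\,\frac{\rho_r^{\alpha_r}x^{\alpha_r-1}e^{-x}}{\Gamma(\alpha_r)}\,e^{(1-\rho_r)x}
=\sum_{r=1}^{\ell}\sum_{j\geqslant0}\mathbb P(Y=r,\,N=j)\,\frac{x^{\alpha_r+j-1}e^{-x}}{\Gamma(\alpha_r+j)}.
\]
So $\lambda X_1$ is a unit-rate Gamma variable with random shape $\alpha_Y+N$. This shape has finite variance, because $N$ is negative binomial given $Y$. The proofs of Sections~\ref{sec:bias} and~\ref{sec:var} now apply unchanged to $\lambda X_1,\ldots,\lambda X_n$.
\end{proof}

\section{Concluding remarks}\label{sec:end}

The exact formulas of \citet{VQ} for the population index and for the expectation, bias, variance, and MSE of its estimator all follow from the identity \eqref{eq:key}. The factors $A_m/A_n$ and $(A_{d_q})_2/(A_n)_2$, which arise there as Beta moments, appear here as quotients of coefficients of two binomial series. The only property of the Gamma law that enters is that multiplying its density by an exponential amounts, up to a constant, to a change of scale.

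We have not revisited their results on strong consistency and asymptotic normality. Those are direct applications of the limit theory of $U$-statistics and do not depend on the exact formulas.

\end{document}
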